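# A Short Proof of the $L_2$-Gain Test for Coupled Linear 2D PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the semidefinite programming test of Jagt and Peet for the $L_2$-gain of coupled linear Partial Differential Equations (PDEs) on a rectangle. The existing proof relies on kernel formulae for products, inverses, derivatives and adjoints of Partial Integral (PI) operators. We show that none of these formulae is needed. The gain bound follows from Taylor's formula, one linear equation for the boundary data, and a dissipation inequality. We then show separately that the operators in the test are PI operators, by working modulo Hilbert–Schmidt operators, where the boundary conditions become pointwise matrix equations. The proof covers every PDE and boundary condition in the original theorem, and removes a separability assumption on the boundary kernels.

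## I. Introduction

Many distributed processes are described by Partial Differential Equations (PDEs) with an external input. For example, the temperature $\mathbf u$ of a plate $\Omega$ with a heat source $w$ and cooled edges satisfies

$$\dot{\mathbf u}=\partial_x^2\mathbf u+\partial_y^2\mathbf u+w,\qquad z=\int_\Omega \mathbf u,\qquad \mathbf u|_{\partial\Omega}=0. \tag{1}$$

The $L_2$-gain of such a system is the least $\gamma$ for which $\|z\|_{L_2}\le\gamma\|w\|_{L_2}$ along all solutions that start at rest. For an ordinary differential equation, a bound on this gain is certified by a quadratic storage function [7], which can be found from a Linear Matrix Inequality (LMI). For (1), the certificate must also account for the boundary conditions.

In one spatial variable, this can be done by recovering the state from its highest derivative through a Partial Integral (PI) operator, which yields a Partial Integral Equation (PIE) [6]. Jagt and Peet carried this construction to two variables [2], and used it to obtain an LMI test for the $L_2$-gain [1, Thm. 17]. However, their proof computes the kernels of every intermediate operator, in an algebra acting on corner, edge and interior data together. Their later work on estimation [3] imports the resulting representation. Their inductive construction in [4] is considerably simpler, but requires boundary conditions that decouple along the coordinate directions, and so does not cover the class in [1].

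In this paper, we prove the theorem for the full class. Table I lists the calculations that are removed.

| Step | In [1], [2] | Here |
|---|---|---|
| The state map inverts differentiation | Boundary value tables, then the Leibniz rule on the kernels | One linear equation (Thm. 4) |
| The certificates are positive | Kernel formulae for adjoints and Gram operators | The Gram form itself, (13) |
| The system operators are PI | Inversion and differentiation formulae | A pointwise matrix inverse (Prop. 5) |
| Products are PI | Composition formulae for three algebras | The Hilbert–Schmidt ideal (Lem. 7) |

*Table I. The two proofs compared. Our proof of the gain bound does not use the last two rows.*

Several ingredients are borrowed. The dissipation argument is classical [7], and is the one used in [1]. Keeping the time derivative outside the state map follows [4]. The two-variable Taylor expansion appears in [2], [5]. The elimination of boundary data is that of [1], [2], and is an instance of the abstract formula for Green's operators in [8]. The form (3) below is customary in the theory of partial integral operators [9]. Inverting the multiplier part of an invertible operator is also a familiar device; compare [10, Thm. 7.3]. Our contribution is to combine these so that the kernel calculus drops out. No result of [1]–[5] is assumed.

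The paper is organized as follows. Section III derives the dissipation inequality, Section IV constructs the state map, and Section V recalls the cone of certificates. The theorem is proved in Section VI, and Section VII gives an example. The PI structure is established in the Appendix.

## II. Preliminaries

### A. Notation

Let $\Omega=[a,b]\times[c,d]$, and let $L_2^n$ be the space of square-integrable $\mathbb R^n$-valued functions, on $\Omega$ unless another domain is shown. Let $W_k^n$ be the Hilbert space of functions whose weak derivatives $\partial_x^i\partial_y^j$ lie in $L_2^n$ for all $0\le i,j\le k$. Multiplication by a function $N$ is denoted $\mathrm M[N]$. Define

$$(\mathcal I_xf)(x,y)=\int_a^xf(\theta,y)\,d\theta,\qquad(\mathcal I_yf)(x,y)=\int_c^yf(x,\nu)\,d\nu,$$

and put $p_i(x)=(x-a)^i/i!$ and $q_j(y)=(y-c)^j/j!$. Then $\partial_x\mathcal I_x=I$, and by Fubini's theorem $\mathcal I_x$ commutes with $\mathcal I_y$ and $\partial_y$. If $f,\partial_xf,\dots,\partial_x^kf\in L_2$, Taylor's formula on almost every horizontal line gives

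$$f=\sum_{i<k}p_i\,(\partial_x^if)(a,\cdot)+\mathcal I_x^k\partial_x^kf. \tag{2}$$

The case $k=1$ shows that the traces $f(a,\cdot)$ and $f(b,\cdot)$ depend boundedly on $(f,\partial_xf)$. The same statements hold with $x$ and $y$ exchanged.

### B. PI Operators in 2D

An operator between $L_2$ spaces is Hilbert–Schmidt (HS) exactly when it has a square-integrable kernel. HS operators are compact, and they are preserved by sums, adjoints and composition with bounded operators [11, Sec. VI.6]. We regard $\mathbb R^m$ as the $L_2$ space of a finite set.

A *2D-PI operator* in [1] is the sum of a multiplier and eight integrals, taken over the regions determined by $\theta\lessgtr x$ and $\nu\lessgtr y$. The kernels need only be square integrable, so those on complementary regions can be joined. The definition then reads

$$(\mathcal N\mathbf v)(x,y)=N_0(x,y)\mathbf v(x,y)+\int_a^bN_1(x,y,\theta)\mathbf v(\theta,y)\,d\theta+\int_c^dN_2(x,y,\nu)\mathbf v(x,\nu)\,d\nu+(\mathcal S\mathbf v)(x,y), \tag{3}$$

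with $\mathcal S$ an HS operator. We write $\Pi$ for the class of such operators with $N_0,N_1,N_2$ bounded.

In the same way, a *011-PI operator* between spaces of the form $\mathbb R^m\times L_2^{m'}[a,b]\times L_2^{m'}[c,d]$ is an operator

$$\operatorname{diag}\big(0,\mathrm M[N],\mathrm M[N']\big)+\mathcal S,\qquad \mathcal S\text{ HS}. \tag{4}$$

PI operators are taken to be bounded in [1], so $N$ and $N'$ are essentially bounded. Finally, every bounded operator with domain or range $\mathbb R^m$ is PI in the sense of [1], by the Riesz representation theorem.

## III. An Operator Inequality for $L_2$-Gain Analysis

In this section, we obtain a gain bound from an operator inequality. Let $\mathcal T,\mathcal A,\mathcal P$ act on $L_2^n$, with $\mathcal P$ bounded and self-adjoint. Let $\mathcal B:\mathbb R^{n_w}\to L_2^n$, $\mathcal C:L_2^n\to\mathbb R^{n_z}$ and $\mathcal D\in\mathbb R^{n_z\times n_w}$. Define

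$$\mathcal Q=\begin{bmatrix}-\gamma I&\mathcal D&\mathcal C\\ \mathcal D^*&-\gamma I&\mathcal B^*\mathcal P\mathcal T\\ \mathcal C^*&\mathcal T^*\mathcal P\mathcal B&\mathcal A^*\mathcal P\mathcal T+\mathcal T^*\mathcal P\mathcal A\end{bmatrix}. \tag{5}$$

Its quadratic form at $\xi=(\zeta,w,\mathbf v)$ is

$$\langle\xi,\mathcal Q\xi\rangle=-\gamma|\zeta|^2-\gamma|w|^2+2\zeta^T(\mathcal C\mathbf v+\mathcal Dw)+2\langle\mathcal P\mathcal T\mathbf v,\mathcal A\mathbf v+\mathcal Bw\rangle. \tag{6}$$

All of these operators are treated as bounded in [1]. To accommodate unbounded PDE coefficients, we also allow $\mathcal A$ to take values in $L_1^n$. In that case, statements about $\mathcal Q$ refer to the form (6) on those $\xi$ with $\mathcal A\mathbf v\in L_2^n$.

**Lemma 1.** *Let $\gamma>0$, $\mathcal P\ge0$ and $\mathcal Q\le0$. Suppose that $\mathbf u(t)=\mathcal T\mathbf v(t)$ is differentiable in $L_2^n$, that $\mathbf u(0)=0$, and that for all $t\ge0$,*

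$$\dot{\mathbf u}(t)=\mathcal A\mathbf v(t)+\mathcal Bw(t),\qquad z(t)=\mathcal C\mathbf v(t)+\mathcal Dw(t). \tag{7}$$

*If $w\in L_2^{n_w}[0,\infty)$ and $z$ is measurable, then $\|z\|_{L_2}\le\gamma\|w\|_{L_2}$.*

*Proof.* Let $V(t)=\langle\mathbf u(t),\mathcal P\mathbf u(t)\rangle$, so that $V\ge0$ and $V(0)=0$. Evaluating (6) at $(z/\gamma,w,\mathbf v)$ gives

$$\dot V\le\gamma|w|^2-\gamma^{-1}|z|^2.$$

Fix $\tau,\ell>0$ and put $f=\gamma|w|^2-\gamma^{-1}\min\{|z|^2,\ell\}$. Then $f$ is integrable on $[0,\tau]$ and $\dot V\le f$ everywhere, so

$$0\le V(\tau)\le\int_0^\tau f.$$

The claim follows on letting $\ell\to\infty$ and then $\tau\to\infty$.

The integration step needs no regularity of $\dot V$. Indeed, by the Vitali–Carathéodory theorem [12, Thm. 2.25], there are lower semicontinuous functions $h\ge f$ with $\int_0^\tau(h-f)$ arbitrarily small. The continuous function $\int_0^th-V(t)$ has lower right derivative at least $h(t)-\dot V(t)\ge0$ at every point, and is therefore nondecreasing. ∎

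If $\mathbf v$ itself is differentiable, the regularity assumptions on $\mathbf u$ and $z$ hold automatically. Thus Lemma 1 contains [1, Lem. 8].

## IV. A PIE Representation of 2D Input-Output PDEs

Having obtained a bound for systems of the form (7), we now bring the PDE into this form.

### A. The Class of PDEs

The state is $\mathbf u=(\mathbf u_0,\mathbf u_1,\mathbf u_2)\in W:=W_0^{n_0}\times W_1^{n_1}\times W_2^{n_2}$, and $n=n_0+n_1+n_2$. Let $\partial^{ij}\mathbf u$ be the column of derivatives $\partial_x^i\partial_y^j\mathbf u_k$ with $k\ge\max\{i,j\}$. The PDEs of [1] are

$$\dot{\mathbf u}=\bar{\mathcal A}\mathbf u+Bw,\qquad z=\bar{\mathcal C}\mathbf u+Dw,\qquad\mathbf u(t)\in X_{w(t)}, \tag{8}$$

where

$$\bar{\mathcal A}\mathbf u=\sum_{i,j=0}^2A_{ij}\,\partial^{ij}\mathbf u,\qquad\bar{\mathcal C}\mathbf u=\sum_{i,j=0}^2\int_\Omega C_{ij}\,\partial^{ij}\mathbf u,\qquad X_w=\{\mathbf u\in W:\mathcal E\mathbf u+E_1w=0\}.$$

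Here $A_{ij},B,C_{ij}$ are square-integrable matrix functions and $D$ is a matrix. The boundary operator is $\mathcal E=\mathcal E_0\Lambda$, where $\Lambda\mathbf u$ lists, for $k=1,2$ and $0\le i,j<k$:

1. the values of $\partial_x^i\partial_y^j\mathbf u_k$ at the four corners;
2. the traces of $\partial_x^k\partial_y^j\mathbf u_k$ on $y=c$ and $y=d$;
3. the traces of $\partial_x^i\partial_y^k\mathbf u_k$ on $x=a$ and $x=b$.

The operator $\mathcal E_0$ is any 011-PI operator with values in

$$Y=\mathbb R^{n_1+4n_2}\times L_2^{n_1+2n_2}[a,b]\times L_2^{n_1+2n_2}[c,d],$$

and $E_1:\mathbb R^{n_w}\to Y$ is linear. In [1], $\mathcal E_0$ must in addition be separable, meaning that its kernels above and below the diagonal are given by the same function. We do not use this assumption.

**Definition 2.** A pair $(\mathbf u,z)$ is a *solution* for the input $w$ if $\mathbf u:[0,\infty)\to L_2^n$ is differentiable and (8) holds for every $t\ge0$.

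This includes all solutions that are differentiable in the stronger norm of $W$.

### B. A Bijection Between $L_2$ and the PDE Domain

The *fundamental state* of $\mathbf u\in W$ is $\mathscr D\mathbf u=(\partial_x^k\partial_y^k\mathbf u_k)_{k=0,1,2}\in L_2^n$. Write the elements of $Y$ as $\beta=(\alpha,\phi,\psi)$, with $\mathbb R^{n_k}$-valued entries $\alpha_{kij}$, $\phi_{kj}(x)$ and $\psi_{ki}(y)$ for $0\le i,j<k$. Define

$$(\mathcal K_1\beta)_k=\sum_{i,j<k}p_iq_j\,\alpha_{kij}+\sum_{j<k}q_j\,\mathcal I_x^k\phi_{kj}+\sum_{i<k}p_i\,\mathcal I_y^k\psi_{ki},\qquad(\mathcal K_2\mathbf v)_k=\mathcal I_x^k\mathcal I_y^k\mathbf v_k. \tag{9}$$

Termwise differentiation shows that $\mathcal K_1:Y\to W$ and $\mathcal K_2:L_2^n\to W$ are bounded, with $\mathscr D\mathcal K_1=0$ and $\mathscr D\mathcal K_2=I$.

**Lemma 3.** *For $\mathbf v\in L_2^n$, the solutions $\mathbf u\in W$ of $\mathscr D\mathbf u=\mathbf v$ are exactly the functions $\mathcal K_1\beta+\mathcal K_2\mathbf v$ with $\beta\in Y$.*

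*Proof.* We have just seen that these functions are solutions. Conversely, let $\mathscr D\mathbf u=\mathbf v$. By (2),

$$\mathbf u_k=\sum_{i<k}p_i(x)f_i(y)+\mathcal I_x^k\partial_x^k\mathbf u_k,\qquad f_i=\partial_x^i\mathbf u_k-\mathcal I_x\partial_x^{i+1}\mathbf u_k.$$

Both $\partial_x^k\mathbf u_k$ and the $f_i$ have $k$ square-integrable $y$-derivatives, since $\mathcal I_x$ commutes with $\partial_y$. Taylor's formula in $y$ therefore gives

$$f_i=\sum_{j<k}q_j\alpha_{kij}+\mathcal I_y^k\psi_{ki},\qquad\partial_x^k\mathbf u_k=\sum_{j<k}q_j\phi_{kj}+\mathcal I_y^k\mathbf v_k$$

for some $\beta\in Y$. Substitution yields $\mathbf u=\mathcal K_1\beta+\mathcal K_2\mathbf v$. ∎

From now on we assume, as in [1], that $\mathcal R:=\mathcal E\mathcal K_1:Y\to Y$ is invertible. We set

$$\mathcal T_0=\mathcal K_2-\mathcal K_1\mathcal R^{-1}\mathcal E\mathcal K_2,\qquad\mathcal T_1=-\mathcal K_1\mathcal R^{-1}E_1. \tag{10}$$

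**Theorem 4.** *For every $\mathbf v\in L_2^n$ and $w\in\mathbb R^{n_w}$, the function $\mathcal T_0\mathbf v+\mathcal T_1w$ is the unique $\mathbf u\in X_w$ with $\mathscr D\mathbf u=\mathbf v$.*

*Proof.* By Lemma 3, the candidates are $\mathcal K_1\beta+\mathcal K_2\mathbf v$. Such a function lies in $X_w$ if and only if $\mathcal R\beta=-\mathcal E\mathcal K_2\mathbf v-E_1w$. ∎

To compare with [1], note that the operators $\mathcal K_1,\mathcal K_2$ there are those in (9), and the operators $\mathcal H_1,\mathcal H_2$ there are $\Lambda\mathcal K_1,\Lambda\mathcal K_2$. Our assumption is thus the invertibility of $\mathcal E_0\mathcal H_1$ required in [1], and (10) gives the products whose kernels are expanded in [1, Fig. 2]. We take the products as the definitions. Theorem 4 gives both identities of [1, Thm. 12] at once.

### C. Conversion of the PDE

As in [1], define

$$\mathcal A=\bar{\mathcal A}\mathcal T_0,\qquad\mathcal B=B+\bar{\mathcal A}\mathcal T_1,\qquad\mathcal C=\bar{\mathcal C}\mathcal T_0,\qquad\mathcal D=D+\bar{\mathcal C}\mathcal T_1. \tag{11}$$

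By Theorem 4, the substitutions $\mathbf v=\mathscr D\mathbf u$ and $\mathbf u=\mathcal T_0\mathbf v+\mathcal T_1w$ are inverse to each other. They make (8) equivalent to the PIE

$$\tfrac{d}{dt}(\mathcal T_0\mathbf v+\mathcal T_1w)=\mathcal A\mathbf v+\mathcal Bw,\qquad z=\mathcal C\mathbf v+\mathcal Dw.$$

The next result, proved in the Appendix, describes the operators in this equation. It is not needed for the gain bound.

**Proposition 5.** *We have $\partial^{ij}\mathcal T_0\in\Pi$ for all $0\le i,j\le2$. If the $A_{ij}$ are bounded, then $\mathcal T_0,\mathcal T_1,\mathcal A,\mathcal B,\mathcal C,\mathcal D$ are all PI operators.*

Boundedness of the $A_{ij}$ cannot simply be omitted from the second assertion: when $n=n_0$, we have $\mathcal A=\mathrm M[A_{00}]$, which is bounded only if $A_{00}$ is.

## V. A Cone of Positive PI Operators

We now recall the certificates used in [1]. Fix a degree $r$ and a dimension $m\ge0$. For $\xi=(\xi_0,\mathbf v)\in\mathbb R^m\times L_2^n$, let $\mathcal Z\xi$ be the vector-valued function on $\Omega$ that lists:

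- the constant $\xi_0$;
- the products of $\mathbf v$ with the monomials of degree at most $r$;
- the eight partial integrals of $\mathbf v$ against monomial kernels of degree at most $r$.

The operator $\mathcal Z$ is bounded. With $g_0=1$ and $g_1=(x-a)(b-x)(y-c)(d-y)$, define

$$\Xi_r=\Big\{\sum_j\mathcal Z^*\,\mathrm M[g_jP_j]\,\mathcal Z\ :\ P_j\text{ positive semidefinite matrices}\Big\}. \tag{12}$$

This is the cone of [1, Sec. V]. There, $\sqrt{g_j}$ is absorbed into $\mathcal Z$, and the map $\mathcal L_{\rm PI}$ is constructed to return the kernels of the product. Every $\mathcal N\in\Xi_r$ is self-adjoint and satisfies

$$\langle\xi,\mathcal N\xi\rangle=\sum_j\int_\Omega g_j\,(\mathcal Z\xi)^TP_j(\mathcal Z\xi)\ge0. \tag{13}$$

The same holds for any other choice of monomials and of bounded nonnegative weights.

## VI. The LMI Test for 2D PDEs

We can now prove the main theorem of [1]. The zero initial state, which [1] imposes in its problem formulation, is stated explicitly.

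**Theorem 6** ([1, Thm. 17])**.** *Consider the PDE (8) with $E_1=0$ and $\mathcal R$ invertible. Let $\gamma>0$, and define $\mathcal Q$ by (5), using $\mathcal T=\mathcal T_0$ and the operators (11). Suppose that, for some $\epsilon>0$ and some degrees $r_1,r_2$, the operator $\mathcal P$ satisfies*

$$\mathcal P-\epsilon I\in\Xi_{r_1},\qquad-\mathcal Q\in\Xi_{r_2}.$$

*Then, for every $w\in L_2^{n_w}[0,\infty)$ and every solution $(\mathbf u,z)$ with $\mathbf u(0)=0$, we have $z\in L_2^{n_z}[0,\infty)$ and $\|z\|_{L_2}\le\gamma\|w\|_{L_2}$.*

*Proof.* By (13), $\mathcal P\ge0$ and $\mathcal Q\le0$. Put $\mathbf v(t)=\mathscr D\mathbf u(t)$. Since $\mathcal T_1=0$, Theorem 4 gives $\mathbf u(t)=\mathcal T_0\mathbf v(t)$, so (8) becomes (7).

It remains to check that $z$ is measurable. If the $C_{ij}$ are smooth and supported in the interior of $\Omega$, integration by parts shows that $\bar{\mathcal C}\mathbf u(t)$ is continuous in $t$. Approximating general $C_{ij}$ in $L_2$ expresses $\bar{\mathcal C}\mathbf u(t)$ as a pointwise limit of continuous functions. Hence $z$ is measurable, and Lemma 1 applies. ∎

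The hypothesis is an LMI. Indeed, after substituting (12), it consists of semidefinite matrix constraints and one operator equation that is affine in finitely many scalar unknowns. The coefficients of this equation span a finite-dimensional space, so it amounts to finitely many linear equations.

The proof also allows $\epsilon=0$. It never differentiates $\mathbf v$ in time, and the only properties of $\mathcal E$ that it uses are linearity and the invertibility of $\mathcal E\mathcal K_1$.

## VII. An Example

The test is unchanged, so we refer to [1] for numerical results. We illustrate instead a boundary condition that is neither separable in the sense of [1] nor of the decoupled form in [4]. On $\Omega=[0,1]^2$ with $n=n_1=1$, impose

$$\mathbf u(0,y)=0,\qquad\partial_x\mathbf u(x,0)=\mathbf u(x,1).$$

These conditions are equivalent to $\mathcal E\mathbf u=0$ for

$$\mathcal E\mathbf u=\big(\mathbf u(0,0),\ \ \partial_x\mathbf u(\cdot,0)-\mathcal I_x\partial_x\mathbf u(\cdot,1),\ \ \partial_y\mathbf u(0,\cdot)\big).$$

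Here $\mathcal R=\operatorname{diag}(1,I-\mathcal I_x,I)$, which is invertible by the Neumann series. Formula (10) gives

$$(\mathcal T_0\mathbf v)(x,y)=\int_0^x\!\!\int_0^y\mathbf v(\theta,\nu)\,d\nu\,d\theta+\int_0^x\!\!\int_0^1\big(e^{x-\theta}-1\big)\mathbf v(\theta,\nu)\,d\nu\,d\theta.$$

## VIII. Conclusion

The $L_2$-gain test of Jagt and Peet has been proved, for their full class of PDEs, from Taylor's formula, a linear equation for the boundary data and a dissipation inequality. The PI structure of the operators is a separate fact, which follows from the ideal property of HS operators. Explicit kernels remain useful for assembling the semidefinite program in software, but its validity does not depend on them.

## Appendix: PI Structure of the Operators

### A. Sums, Products and Adjoints

**Lemma 7.** *The class $\Pi$ is closed under sums, products and adjoints.*

*Proof.* Each of the four terms in (3) is a bounded operator, and sums and adjoints preserve its type. A product with an HS factor is HS, and a multiplier preserves the type of the other factor. By Fubini's theorem, two integrals in the same variable compose to one such integral with bounded kernel. Two integrals in different variables compose to an operator with bounded kernel on $\Omega\times\Omega$, which is HS. ∎

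In particular, the elements of $\Xi_r$ are PI operators. For bounded $A_{ij}$, Proposition 5 shows that the operator $\mathcal Q$ built from any $\mathcal P\in\Pi$ is PI as well.

### B. Proof of Proposition 5

Let $\mathbf u=\mathcal K_1\beta+\mathcal K_2\mathbf v$ with $\beta=(\alpha,\phi,\psi)$. Write $\equiv$ for equality up to an HS operator applied to $(\beta,\mathbf v)$.

*Step 1: The boundary conditions modulo HS operators.* Differentiating (9) gives, for $i,j<k$,

$$\partial_x^i\partial_y^j\mathbf u_k\equiv0,\qquad\partial_x^k\partial_y^k\mathbf u_k=\mathbf v_k,\qquad\partial_x^k\partial_y^j\mathbf u_k=\sum_{l=j}^{k-1}q_{l-j}(y)\,\phi_{kl}(x)+\mathcal I_y^{k-j}\mathbf v_k, \tag{14}$$

together with the symmetric formula for $\partial_x^i\partial_y^k\mathbf u_k$ in terms of $\psi$. The first relation holds because $\alpha$ is finite-dimensional, while each of $\phi,\psi,\mathbf v$ is still integrated in all of its variables against a bounded kernel.

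Evaluate the last formula of (14) at $y=c,d$, and its symmetric counterpart at $x=a,b$. Since $\mathcal E_0$ has the form (4) and $\Lambda$ is bounded, we obtain

$$\mathcal E\mathbf u\equiv\Big(0,\ \ G(x)\phi(x)+\int_c^dF(x,\nu)\mathbf v(x,\nu)\,d\nu,\ \ G'(y)\psi(y)+\int_a^bF'(y,\theta)\mathbf v(\theta,y)\,d\theta\Big). \tag{15}$$

Here $F,F',G,G'$ are bounded matrix functions, and $G,G'$ are square of size $n_1+2n_2$.

*Step 2: $G$ and $G'$ have bounded inverses.* By the bounded inverse theorem, there is $\delta>0$ with $\|\mathcal R\beta\|\ge\delta\|\beta\|$ for all $\beta$. Let $x_0\in(a,b)$ be a Lebesgue point of $G^TG$, let $e$ be a unit vector, and put $\phi_\rho=\rho^{-1/2}\mathbf 1_{[x_0,x_0+\rho]}\,e$.

These functions have norm one and tend weakly to zero as $\rho\to0$, so their images under a compact operator tend to zero in norm. Taking $\mathbf v=0$ in (15), we find

$$\delta\le\lim_{\rho\to0}\|\mathcal R(0,\phi_\rho,0)\|=\lim_{\rho\to0}\|G\phi_\rho\|_{L_2}=|G(x_0)e|.$$

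Hence $G(x)$ is invertible for almost every $x$, with $\|G(x)^{-1}\|\le1/\delta$. The same argument applies to $G'$.

*Step 3: Solving for the edge data.* Now take $\mathbf u=\mathcal T_0\mathbf v$. Then $\beta=-\mathcal R^{-1}\mathcal E\mathcal K_2\mathbf v$ depends boundedly on $\mathbf v$, so every remainder above is an HS operator applied to $\mathbf v$. Since $\mathcal E\mathbf u=0$, relation (15) gives

$$\phi(x)\equiv-\int_c^dG(x)^{-1}F(x,\nu)\mathbf v(x,\nu)\,d\nu,$$

and symmetrically for $\psi$. Substituting into (14) puts every derivative of $\mathcal T_0\mathbf v$ in the form (3), with $N_0,N_1,N_2$ bounded. Thus $\partial^{ij}\mathcal T_0\in\Pi$.

If the $A_{ij}$ are bounded, then $\mathcal A=\sum_{i,j}\mathrm M[A_{ij}]\,\partial^{ij}\mathcal T_0\in\Pi$ by Lemma 7. The operators $\mathcal T_1,\mathcal B,\mathcal C,\mathcal D$ are then bounded with finite-dimensional domain or range, so they are PI as well. ∎

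## References

[1] D. S. Jagt and M. M. Peet, "$L_2$-gain analysis of coupled linear 2D PDEs using linear PI inequalities," arXiv:2203.15257, 2022.

[2] D. S. Jagt and M. M. Peet, "A PIE representation of coupled linear 2D PDEs and stability analysis using LPIs," arXiv:2109.06423, 2021.

[3] D. S. Jagt and M. M. Peet, "$H_\infty$-optimal estimator synthesis for coupled linear 2D PDEs using convex optimization," arXiv:2402.05061, 2024.

[4] D. S. Jagt and M. M. Peet, "A state-space representation of coupled linear multivariate PDEs and stability analysis using SDP," arXiv:2508.14840, 2025.

[5] D. S. Jagt and M. M. Peet, "Constructive representation of functions in $N$-dimensional Sobolev space," arXiv:2312.00028, 2023.

[6] M. M. Peet, "A partial integral equation (PIE) representation of coupled linear PDEs and scalable stability analysis using LMIs," arXiv:1812.06794, 2018.

[7] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, pp. 321–351, 1972.

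[8] G. Regensburger and M. Rosenkranz, "An algebraic foundation for factoring linear boundary problems," *Ann. Mat. Pura Appl.*, vol. 188, pp. 123–151, 2009.

[9] J. M. Appell, A. S. Kalitvin and P. P. Zabrejko, *Partial Integral Operators and Integro-Differential Equations*. Marcel Dekker, 2000.

[10] V. G. Kurbatov and V. I. Kuznetsova, "Inverse-closedness of the set of integral operators with $L_1$-continuously varying kernels," arXiv:1503.01689, 2015.

[11] M. Reed and B. Simon, *Methods of Modern Mathematical Physics I: Functional Analysis*. Academic Press, 1980.

[12] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.
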